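# Best Arm Identification in Sample-path Correlated Bandits with Few Samples per Round

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a sample-path correlated bandit, each of $K$ arms has a known cost, and in every round a costlier arm earns at least as much reward as a cheaper one. We ask how many arms must be sampled within a round for the agent to learn as fast as under full information. Let $L=\log_2\min\{K,1/\epsilon\}$. With at most $m\ge2$ sequential samples per round, we show that finding an $\epsilon$-best arm with probability $1-\delta$ takes $\Theta\big((1+L^2/2^m)\,\epsilon^{-2}\log(1/\delta)\big)$ rounds, with absolute constants. Two samples per round therefore lose a factor of order exactly $L^2$, and $2\log_2L\pm O(1)$ samples per round are necessary and sufficient to match full information. For estimating all utilities, $L^3$ replaces $L^2$. As a consequence, we determine the logarithmic factors in the interval-query complexity of learning a monopoly price and of learning a distribution function.**

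## I. Introduction

In fixed-confidence best arm identification, an agent samples the arms of a multi-armed bandit until it can name the best one, or a nearly best one, with probability $1-\delta$ [2], [3]. Correlation between arms can shorten this process, whether it is described in advance [4] or learned by sampling several arms together [5].

We study the model of Prakash, Karamchandani and Moharir [1]. Rewards are binary and, on every sample path, nondecreasing in the known cost of the arm. The utility of an arm is its mean reward minus its cost. The policy of [1] runs a binary search in every round, and so recovers the rewards of all active arms from at most $\lceil\log_2(K+1)\rceil$ samples.

In the motivating application, arms are versions of a service and a round is a customer. A customer will try only a few versions, however many exist. We therefore cap the number of samples in a round and ask what the cap costs in rounds.

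The closest work concerns pricing. With one threshold query per buyer, learning an $\epsilon$-optimal price takes $\tilde\Theta(\epsilon^{-3})$ buyers [7]. Dai, Lin and Slivkins [6] recently showed that interval queries, which two thresholds can implement, reduce this to $\tilde O(\epsilon^{-2})$. They learn the distribution function, and hence a price, from $O(\epsilon^{-2}\log^4(1/\epsilon))$ queries, against a lower bound of $\Omega(\epsilon^{-2})$. These bounds leave open whether any logarithmic loss is necessary. We use two ideas found in [6]: estimating differences along a dyadic tree, and the fact that nearby good arms can be compared with small variance (see also [5]).

### A. Our Contributions

We state the results for an agent that sees $k\ge2$ arms per round. A cap of $m$ sequential samples corresponds to $k=2^m-1$.

1) *Identification:* The minimax number of rounds needed to find an $\epsilon$-best arm is
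$$\Theta\left(\Big(1+\frac{L^2}{k}\Big)\frac{\log(1/\delta)}{\epsilon^2}\right),$$
uniformly in $K,k,\epsilon,\delta$ (Theorems 1 and 2). Corollary 1 treats exact identification with an unknown gap.

2) *Estimation:* Estimating every utility to within $\epsilon$ needs $\Omega((1+L^3/k)/\epsilon^2)$ rounds, which is tight for $K\le1/\epsilon$ (Theorem 3). An optimal policy therefore cannot proceed by estimating all arms. For independent arms, median elimination [2] saves the analogous logarithm because halving the number of arms halves the cost of sampling them. That fails here, since sparser arms are harder to compare. Our main technical contribution is a recursive procedure that discards arms cheaply and recovers them through rare random audits.

3) *Pricing:* The interval-query complexity is $\Theta(\epsilon^{-2}\log^2(1/\epsilon))$ for the monopoly price and $\Theta(\epsilon^{-2}\log^3(1/\epsilon))$ for the distribution function (Corollary 2).

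The constant in Theorem 2 is very large. The theorem settles the rate, and we do not propose its policy for practical use.

## II. Problem setup

There are $K\ge2$ arms with known costs $0<c_1<\dots<c_K$. The reward vectors $R^t\in\{0,1\}^K$ are i.i.d. across rounds and satisfy $R^t_1\le\dots\le R^t_K$. Let $r_i=\mathbb E[R_i^t]$ and $\mu_i=r_i-c_i$. Arm $i$ is *$\epsilon$-best* if $\mu_i\ge\max_j\mu_j-\epsilon$. The gap between the two highest utilities is $\Delta_{\min}$. Ties between utilities are allowed.

An algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, it outputs an $\epsilon$-best arm with probability at least $1-\delta$. We write $\tau$ for the number of rounds it uses. We consider two observation models.

(i) *$k$-arm feedback:* Before each round, the agent chooses at most $k$ arms, and it then sees their rewards.

(ii) *Capped sequential feedback:* In each round, the agent samples at most $m$ arms, choosing each after seeing the preceding rewards.

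Model (ii) is equivalent to model (i) with $k=2^m-1$. A decision tree of depth $m$ involves at most $2^m-1$ arms. Conversely, the binary search of [1] recovers that many rewards from $m$ samples. We therefore work with model (i).

Throughout, $0<\epsilon\le1/20$, $0<\delta\le1/10$,
$$N=\min\{K,1/\epsilon\},\qquad L=\log_2N,$$
and $c,C$ denote positive absolute constants that may change from line to line.

The means $r_i$ are values of the distribution function of the position of the first one in $R^t$. Hence the Dvoretzky–Kiefer–Wolfowitz inequality [8] gives, for the empirical means $\hat r_i$ over the same $n$ rounds,
$$\mathbb P\big(\max_i|\hat r_i-r_i|>x\big)\le2e^{-2nx^2}.\tag{1}$$

## III. Results

### A. Lower bound

Our hard instances have $R_i^t=\mathbf 1\{U^t\le i/K\}$, where the $U^t$ are i.i.d. on $[0,1]$. Let $P_0$ be the uniform law. We perturb it by a bump with a truncated logarithmic profile, a shape familiar from critical Sobolev inequalities [9].

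Let $I\subseteq[0,1]$ be an interval of length $W$, with $NW\ge512$. Put $\ell=\lfloor\log_2(NW)\rfloor-8$ and $\rho_j=2^{-j}W/32$. A *centre* is a point $i/K$ in the middle half of $I$. For a centre $x$, define
$$f_x(y)=\frac{4\epsilon}{\ell}\sum_{j=0}^{\ell-1}\Big(1-\frac{|y-x|}{\rho_j}\Big)^+ .$$
This function has its unique maximum $4\epsilon$ at $x$ and vanishes when $|y-x|\ge\rho_0$. Its Lipschitz constant is at most $128\epsilon2^\ell/W\le1/2$. Thus $y+f_x(y)$ is the distribution function of a law $P_x$ with density in $[1/2,3/2]$.

There are at least $KW/4$ centres, and $K\rho_j\ge1$ for $j<\ell$. For a uniformly random centre $x$ and any fixed $y$, it follows that
$$\mathbb P(|x-y|<\rho_j)\le\frac{2K\rho_j+1}{KW/4}\le\frac{12\rho_j}{W}.\tag{2}$$

**Lemma 1:** Partition $[0,1]$ into intervals, with $q$ cut points in the interior of $I$. Let $D_x$ be the KL divergence $D(P_0\|P_x)$ restricted to this partition. The average of $D_x$ over the centres is at most $Cq\epsilon^2/(\ell^2W)$.

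*Proof:* Consider a cell with endpoints $y,y'$ and length $p$. Across the cell, the $j$-th summand of $f_x$ changes by at most $\min\{1,p/\rho_j\}$. By (2), it changes at all with probability at most $24\rho_j/W$. Minkowski's inequality gives
$$\big(\mathbb E_x(f_x(y')-f_x(y))^2\big)^{1/2}\le\frac{4\epsilon}{\ell}\sqrt{\frac{24}{W}}\sum_j\min\Big\{\sqrt{\rho_j},\frac{p}{\sqrt{\rho_j}}\Big\}\le\frac{C\epsilon}{\ell}\sqrt{\frac pW},$$
because the terms decay geometrically on both sides of $\rho_j=p$.

The KL divergence is at most the $\chi^2$ divergence, so
$$D_x\le\sum_{\text{cells}}\frac{2(f_x(y')-f_x(y))^2}{p}.$$
Only cells with an endpoint in the interior of $I$ contribute. There are at most $2q$ of them, and each contributes at most $C\epsilon^2/(\ell^2W)$ on average. ■

**Theorem 1:** For every $k\ge1$ there is an instance with $\Delta_{\min}=2\epsilon$ on which every $(\epsilon,\delta)$-correct algorithm with $k$-arm feedback satisfies
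$$\mathbb E[\tau]\ge c\Big(1+\frac{L^2}{k}\Big)\frac{\log(1/\delta)}{\epsilon^2}.$$
The same holds for every algorithm that outputs the best arm with probability at least $1-\delta$ whenever that arm is unique.

*Proof:* All instances below have a unique best arm, so one argument covers both claims. We may assume $\mathbb E[\tau]<\infty$.

We use the standard change of measure [3, Lemma 1], treating each set of arms as one action. Suppose an event determined at time $\tau$ has probability $p$ under one instance and $p'$ under another. Then the sum of the per-round KL divergences up to time $\tau$ has expectation, under the first instance, at least
$$D(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\ge p\log(1/p')-\log2.\tag{3}$$

First take $r_1=1/4$, $r_2=3/4$ and $c_2=c_1+1/2+2\epsilon$. Give any other arms means in $(3/4,1)$ and costs above $c_2+1$. Arm 1 is the only $\epsilon$-best arm. If $r_1$ is lowered by $4\epsilon$, then arm 2 is the only one. The divergence between the two laws of $R^t$ is at most $C\epsilon^2$, so (3) gives $\mathbb E[\tau]\ge c\epsilon^{-2}\log(1/\delta)$. This proves the theorem if $L<18$ or $k\ge L^2$.

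Otherwise take $I=[0,1]$, so that $\ell\ge L/2$. Let $c_i=1+i/K$ for $i\ge2$ and $c_1=1+1/K-2\epsilon$. Under $P_0$, arm 1 is best with gap $2\epsilon$.

Let $E_x$ be the event that the output $i$ satisfies $|i/K-x|\ge\rho_0$. Under $P_x$, such an arm is at least $2\epsilon$ worse than the arm at $x$, so $P_x(E_x)\le\delta$. By (2), the average of $P_0(E_x)$ over the centres is at least $5/8$. Averaging (3) and applying Lemma 1 in each round gives
$$\frac{Ck\epsilon^2}{L^2}\,\mathbb E_0[\tau]\ge\frac58\log\frac1\delta-\log2\ge0.3\log\frac1\delta.\qquad■$$

### B. Selecting an arm from a tree

A *comparison* of arms $i$ and $j$ samples both in a fresh round and records $R_j^t-R_i^t$. This subsection uses only two properties of the result: it lies in $[-1,1]$, and its mean is $\mu_j-\mu_i$ plus a known constant.

A *tree of height $h$ and width $w$* is a complete binary tree with $2^h$ leaves, each holding at most one arm. A node at depth $j$ has width $2^{-j}w$. We require that a comparison of any two arms below a node has variance at most the width of that node. The *loss* of an arm is the highest utility in the tree minus its own.

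We repeatedly form smaller trees as follows. Take a node $u$, and choose at most one arm below each of its descendants $h'$ levels down. The result is a tree of height $h'$ with the width of $u$, and its leaf width is no smaller than before.

**Lemma 2:** Let $h\ge1$, $\sigma\le\min\{1,2^{-h}w\}$ and $\eta\le1/2$. There is a procedure Estimate$(\sigma,\eta)$ that uses at most $Cwh^2(h+\log(1/\eta))/\sigma^2$ rounds and, with probability at least $1-\eta$, returns numbers $\hat\mu_i$ such that
$$|(\hat\mu_i-\hat\mu_j)-(\mu_i-\mu_j)|<\sigma\quad\text{for all arms }i,j\text{ in the tree}.$$

*Proof:* Put $n=10hw\sigma^{-2}\log(2^{h+1}/\eta)$, so that $n\ge2^h$. At each node of depth $j$ with two nonempty children, compare the leftmost arms of the children $\lceil2^{-j}n\rceil$ times.

The utility difference between an arm and the leftmost arm of the tree is a sum of at most $h$ of the differences so estimated. The resulting error is a sum of independent centred terms, each bounded by $2^h/n$, with total variance at most $hw/n$. Since $\sigma2^h\le w$, Bernstein's inequality bounds the probability of an error of size at least $\sigma/2$ by
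$$2\exp\big(-n\sigma^2/(10hw)\big)=2^{-h}\eta.$$
A union bound proves the accuracy claim. The number of rounds is at most $hn+2^h\le2hn$. ■

We say that Estimate *succeeds* when its conclusion holds. At constant confidence its cost is cubic in the height, and the next procedure removes one factor.

Consider a tree of height $H>H_0$, where $H_0$ is a large absolute constant. Set
$$d=\lfloor H^{1/10}\rfloor,\quad J=\lfloor H/d\rfloor,\quad b=\lceil11\log_2H\rceil,\quad n=H^6,\quad A=H^{7/8},\quad\theta=H^{-3/2}.$$
We choose $H_0$ so that $b\le d$, $d^{1/8}>12$, and all inequalities asserted below for large $H$ hold.

*Layer $j$* consists of the nodes $jd$ levels above the leaves. A *family* consists of the $2^b$ nodes of one layer that share an ancestor $b$ levels higher. Let $\Lambda$ contain $1$ and all powers of two in $[d^{1/8}/12,\ A/(6d)]$. Define the audit rates
$$\nu_1=\theta d^{3/2},\qquad\nu_\lambda=2\lambda\theta d^{3/2}\quad(\lambda\in\Lambda,\ \lambda>1).$$

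---

**Algorithm 1:** Select$(s)$ on a tree of height $H$

If $H\le H_0$, run Estimate$(s,1/2)$ and return the arm with the highest estimate. Otherwise, declare every leaf *open*, with its arm (if any) as its *representative*.

For $j=1,\dots,J-1$ and each family $F$ in layer $j$, do the following. For $u\in F$, let $\mathcal T(u)$ be the tree of height $d$ formed by the representatives of the open layer-$(j-1)$ nodes below $u$.

1. *Lottery.* Mark each $u\in F$ independently with probability $H^{-5}$.
2. *Check.* Run Estimate$(sA,H^{-3})$ on the union of the $\mathcal T(u)$, a tree of height $b+d$. Score each $u$ by the highest estimate in $\mathcal T(u)$, and mark the $n$ highest-scoring members.
3. *Audits.* For each $\lambda\in\Lambda$, perform an independent Poisson$(\nu_\lambda)$ number of audits. An audit runs Select$(\lambda s)$ on every $\mathcal T(u)$. It then runs Estimate$(\lambda sd^{7/8},d^{-2})$ on the outputs, which form a tree of height $b$, and marks the $n$ members whose outputs have the highest estimates.
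4. *Opening.* Open each marked $u$: run Estimate$(s,H^{-3})$ on **all original arms** below $u$, and make the arm with the highest estimate its representative.

Finally, run Estimate$(sA,H^{-3})$ on the representatives of layer $J-1$, a tree of height less than $2d$. Return the arm with the highest estimate, or any arm if there are no representatives.

---

Every call uses fresh rounds. An empty tree returns nothing and scores $-\infty$. The use of randomly chosen accuracy levels resembles randomized multilevel estimation [11].

Very few nodes are opened, so opening is cheap, but the best arm is usually discarded at once. The lottery limits the damage in each layer, and any substantial increase in the loss gives the audits a proportional chance to mark the ancestor of the best arm. Opening that ancestor cancels the loss accumulated so far.

**Lemma 3:** There are numbers $1\le\alpha_H\le2$ and $\beta_H\le C$ with the following property. On any nonempty tree of height $H\ge1$ and width $w$, if $sH\le\min\{1,2^{-H}w\}$, then Select$(s)$ satisfies
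$$\mathbb E[\text{rounds}]\le\beta_HH^{-1/2}\,w/s^2,\tag{4}$$
$$\mathbb P(\text{loss}\le sz)\ge H^{-3/2}(z-\alpha_HH)\qquad\text{for all }z\le H^{9/8}.\tag{5}$$

*Proof:* For $H\le H_0$, take $\alpha_H=1$ and $\beta_H=CH_0^{7/2}\ge1$. Lemma 2 gives (4). The right side of (5) is positive only if $z>1$, and it is at most $H^{-3/8}-H^{-1/2}<1/2$. So (5) holds too.

For $H>H_0$, define
$$\alpha_H=\alpha_d+H^{-1/100},\qquad\beta_H=(1+H^{-1/100})\beta_d.$$
Along the recursion, the terms $H^{-1/100}$ sum to at most $\sum_{i\ge0}H_0^{-10^i/100}\le1$. Thus $\alpha_H\le2$ and $\beta_H$ is bounded.

We prove (4) and (5) by induction. All subcalls meet their hypotheses, since $A\le H$ and $\lambda d\le H$. In the rest of the proof, the constants $C$ do not depend on $H_0$.

*Step 1: Number of rounds.* We count in units of $w/s^2$, and use that the widths at any one depth sum to $w$. The checks and the final call cost at most $CJd^3/A^2\le CH^{-11/20}$.

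We have $\sum_\lambda\nu_\lambda\le1$, so the expected fraction of a family that is marked is at most $H^{-5}+2n2^{-b}\le3H^{-5}$. The openings therefore cost at most $CJH^3H^{-5}\le C/H$ in expectation.

One audit at scale $\lambda$ in every family of a layer has expected cost at most $(\beta_dd^{-1/2}+Cb^3d^{-7/4})/\lambda^2$. Also,
$$\sum_\lambda\nu_\lambda/\lambda^2\le\theta d^{3/2}(1+48d^{-1/8}).$$
There are at most $H/d$ layers, so the total expected cost is at most
$$H^{-1/2}\Big[(1+48d^{-1/8})(\beta_d+Cb^3d^{-5/4})+CH^{-1/20}\Big].$$
Since $d^{-1/8}=O(H^{-1/80})$, the bracket is at most $\beta_H$ for large $H$. This proves (4).

*Step 2: The path of the best arm.* From now on, measure utilities in units of $s$. Fix a best arm of the tree. Let $\mu^\star$ be its utility, $v_j$ its ancestor in layer $j$, and $F_j$ the family of $v_j$. Let $Y(u)$ be the highest utility in $\mathcal T(u)$, or $-\infty$ if that tree is empty. We define $\mathcal T(v_J)$ and $Y(v_J)$ in the same way.

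A family other than $F_1,\dots,F_{J-1}$ has none of these families below it. We may therefore process all such families first without changing the law of the algorithm. Condition on their outcomes. This fixes $Y(u)$ for every $u\in F_j\setminus\{v_j\}$.

For $1\le j\le J-1$, choose $n$ members of $F_j\setminus\{v_j\}$ with the largest values of $Y$, and call them the *leaders*. Let $Q_j$ be the smallest value of $Y$ among the leaders, and put
$$g_0=0,\qquad g_j=\mu^\star-Q_j\in[0,\infty].$$
Under our conditioning, these numbers are deterministic.

Let $\mathcal G$ be the event that the final call succeeds and that, for every $1\le j\le J-1$:

- the check on $F_j$ succeeds;
- the lottery marks a leader, and the opening of the leftmost such leader succeeds;
- the opening of $v_j$, if it takes place, succeeds.

The lottery misses all leaders with probability at most $e^{-H}$, so $\mathbb P(\mathcal G^c)\le4H^{-2}$. On $\mathcal G$, the following hold for $0\le j\le J-1$.

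(a) $Y(v_{j+1})\ge\mu^\star-g_j-1$.

(b) If $v_j$ is open, then $Y(v_{j+1})\ge\mu^\star-1$.

(c) If $j\ge1$ and $Y(v_j)>Q_j+A$, then $v_j$ is opened.

(d) The output has utility at least $Y(v_J)-A$.

Statements (b) and (d) follow from Lemma 2. For (a), the case $j=0$ is immediate. For $j\ge1$ and finite $Q_j$, the opened leader has an arm of utility at least $Q_j$ below it, and it lies below $v_{j+1}$ because $b\le d$. For (c), at most $n-1$ other members of $F_j$ have $Y(u)>Q_j$, and the check scores all remaining members below $v_j$.

*Step 3: Effect of the audits.* Put $\gamma=\alpha_dd+2d^{7/8}\le3d$. Condition also on the outcomes of $F_1,\dots,F_{j-1}$. We claim that if $Q_j$ is finite and $Y(v_j)\ge Q_j+a$ for some $a\le A$, then
$$\mathbb P(\text{no audit marks }v_j)\le e^{-\theta(a-\gamma)}.\tag{6}$$

Consider one audit at scale $\lambda$. Suppose its call on $\mathcal T(v_j)$ has loss at most $a-\lambda d^{7/8}$ and its call to Estimate succeeds. Then it marks $v_j$, by the argument for (c). If $a/\lambda\le d^{9/8}$, the induction hypothesis shows that the audit marks $v_j$ with probability
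$$p_\lambda\ge d^{-3/2}(a/\lambda-d^{7/8}-\alpha_dd)-d^{-2}\ge d^{-3/2}(a/\lambda-\gamma).$$
The number of audits at scale $\lambda$ that mark $v_j$ is Poisson with mean $\nu_\lambda p_\lambda$.

If $a\le d^{9/8}$, then $\nu_1p_1\ge\theta(a-\gamma)$. If $d^{9/8}<a\le A$, let $\lambda$ be the power of two with $6d\le a/\lambda<12d$. Then $\lambda\in\Lambda\setminus\{1\}$ and $p_\lambda\ge d^{-3/2}a/(2\lambda)$, so $\nu_\lambda p_\lambda\ge\theta a$. This proves (6).

*Step 4: Probability of success.* We may assume $z>\alpha_HH$, and hence $z>2A+2$. Since $\theta z\le H^{-3/8}\le\mathbb P(\mathcal G)$, inequality (5) holds in any case where $\mathcal G$ forces a loss of at most $z$. By (a) and (d), this covers the case $g_{J-1}\le z-A-1$.

Suppose then that $g_{J-1}>z-A-1$. Let $j_0$ be the last index with $g_{j_0}\le A+1$, and note that $j_0<J-1$.

On $\mathcal G$, if some $v_j$ with $j>j_0$ is opened, then (b) and (c) show successively that $v_{j+1},\dots,v_{J-1}$ are opened. By (b) and (d), the loss is then at most $A+1\le z$.

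If $g_j>g_{j-1}+A+1$ for some $j>j_0$, then (a) and (c) force such an opening on $\mathcal G$, and we are done. In the remaining case, all $g_j$ with $j\ge j_0$ are finite, and
$$a_j:=g_j-g_{j-1}-1\le A\qquad(j_0<j\le J-1).$$

Let $E_j$ be the event that $Y(v_j)\ge Q_j+a_j$ and no audit marks $v_j$. By (a), a loss above $z$ on $\mathcal G$ requires all of these events. By (6), the probability of $E_j$ given the earlier layers is at most $e^{-\theta(a_j-\gamma)}$. Multiplying these bounds and telescoping gives
$$\mathbb P(\text{loss}>z)\le4H^{-2}+e^{-\theta y},\qquad y=z-2A-2-J(1+\gamma).$$

For large $H$,
$$2A+3+H^{3/4}+J(1+\gamma)\le\alpha_dH+3Hd^{-1/8}+2A+3+H^{3/4}\le\alpha_HH.$$
In particular $0<y\le H^{9/8}$, so $\theta y^2\le H^{3/4}$. Using $1-e^{-x}\ge x-x^2$ and $4H^{-2}\le\theta$, we obtain
$$\mathbb P(\text{loss}\le z)\ge\theta(y-H^{3/4}-1)\ge\theta(z-\alpha_HH).$$
This holds for every outcome on which we conditioned, so (5) follows. ■

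**Lemma 4:** Consider a nonempty tree of height $H\ge1$ and width $w$, and let $\sigma\le\min\{1,2^{-H}w\}$ and $\eta\le1/2$. An arm of loss at most $\sigma$ can be found with probability at least $1-\eta$ within a fixed budget of $CwH^2\log(1/\eta)/\sigma^2$ rounds.

*Proof:* If $H\le H_0$ or $\log(1/\eta)\ge H$, use Lemma 2. Otherwise set $s=\sigma/(6H)$. By (5) with $z=3H$, a run of Select$(s)$ has loss at most $\sigma/2$ with probability at least $H^{-1/2}$.

A batch of $\lceil\sqrt H\rceil$ independent runs takes at most $2\beta_Hw/s^2$ rounds in expectation. Abort the batch after ten times that many rounds. It still produces an arm of loss at most $\sigma/2$ with probability at least $1-e^{-1}-1/10>1/2$.

Run $\lceil\log_2(2/\eta)\rceil$ batches. They produce $O(H^{3/2})$ arms, which include such an arm with probability at least $1-\eta/2$.

Compare each of these arms with the first one $O(w\log(H/\eta)/\sigma^2)$ times, and return the empirical best. By Bernstein's inequality and $\sigma\le w$, this adds at most $\sigma/2$ to the loss with probability at least $1-\eta/2$. Both stages fit within the budget. ■

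### C. An optimal policy

It remains to build trees without knowing the variances. We place the arms according to their costs, and then delete arms that violate the variance condition.

---

**Algorithm 2:** Best arm identification with $k\ge2$ arms per round

1. Discard arms with $c_i>c_1+1$. Split $[c_1,c_1+1]$ into $\lceil4/\epsilon\rceil$ equal intervals and keep the costliest arm in each. Renumber the retained arms $1,\dots,K'$. If $K'\le k$, make them all finalists and go to step 5.
2. Take a complete binary tree with $2^D$ leaves, where $D=\lceil\log_2(2K')\rceil$. Put arm $i$ in leaf $i+\lfloor K'(c_i-c_1)\rfloor$. Let $M$ be the largest power of two not exceeding $k/2$, and cut the tree into $M$ subtrees of height $H=D-\log_2M$. Run steps 3 and 4 in all subtrees simultaneously, using two arms per round for each.
3. For every pair $i<j$ in the subtree, let $h$ be the height of their lowest common ancestor and $\omega=2^h/K'$. Compare the pair $\lceil3\omega^{-1}\log(3\cdot4^H/\delta)\rceil$ times. Delete $i$ if the average of $R_j^t-R_i^t$ exceeds $2\omega$.
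4. Apply Lemma 4 to the surviving arms, with $w=4\cdot2^H/K'$, $\sigma=\epsilon/4$ and $\eta=\delta/3$. The output is the subtree's finalist.
5. Sample all finalists together for $\lceil8\epsilon^{-2}\log(6/\delta)\rceil$ rounds. Return the one with the highest empirical utility.

---

**Theorem 2:** For $k\ge2$, Algorithm 2 is $(\epsilon,\delta)$-correct and always stops after
$$\tau\le C\Big(1+\frac{L^2}{k}\Big)\frac{\log(1/\delta)}{\epsilon^2}$$
rounds.

*Proof:* An arm with $c_i>c_1+1$ is worse than arm 1. Within one cost interval, the costliest arm has the highest mean reward. Step 1 therefore loses at most $\epsilon/4$, and it leaves $K'\le\min\{K,5/\epsilon\}$ arms.

Let $i^\star$ be a best retained arm. Only the run in its subtree needs to succeed, so dependence between subtrees is harmless.

The leaf numbers in step 2 are distinct and lie in $[1,2K']$. Those of arms $i<j$ differ by at least $K'(c_j-c_i)$. Hence $c_j-c_i\le\omega$ for every pair in step 3. For $i=i^\star$, optimality gives $r_j-r_i\le c_j-c_i\le\omega$.

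Consider a pair that is compared $n$ times. By the Chernoff bounds, if $r_j-r_i\le\omega$, it causes a deletion with probability at most $e^{-n\omega/3}$. If $r_j-r_i\ge4\omega$, it fails to cause one with probability at most $e^{-n\omega/2}$. So, with probability at least $1-\delta/3$, arm $i^\star$ survives and every surviving pair in its subtree satisfies
$$\operatorname{Var}(R_j^t-R_i^t)\le r_j-r_i\le4\omega.$$

The survivors then form a tree of width $w$, with leaf width $4/K'\ge\epsilon/4$. By Lemma 4, step 4 loses at most $\epsilon/4$, except with probability $\delta/3$. By (1), step 5 loses at most $\epsilon/2$, except with probability $\delta/3$. This proves correctness.

In a subtree, at most $2^{H+h}$ pairs have their lowest common ancestor at height $h$. Step 3 therefore takes at most
$$CH2^HK'(H+\log(1/\delta))\le CwH^2\epsilon^{-2}\log(1/\delta)$$
rounds. Step 4 obeys the same bound. Since $w\le16/M\le64/k$ and $H\le L+5$, adding step 5 gives the result. ■

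Put $k=2^m-1$ in Theorems 1 and 2. Capped sequential feedback with $m\ge2$ attains the full-information order $\epsilon^{-2}\log(1/\delta)$ exactly when $m\ge2\log_2L-O(1)$. In particular, about $2\log_2\log_2K$ samples per round can replace the $\log_2K$ samples of a complete binary search.

The policy extends to exact identification, the objective in [1].

**Corollary 1:** Let $k\ge2$ and suppose the best arm is unique. Put $\Delta=\min\{\Delta_{\min},1/10\}$. There is an algorithm that does not know $\Delta$ and, with probability at least $1-\delta$, outputs the best arm within
$$C\Big(1+\frac{\log^2\min\{K,1/\Delta\}}{k}\Big)\frac{\log(1/\delta)+\log\log(1/\Delta)}{\Delta^2}$$
rounds.

*Proof:* In phase $p=5,6,\dots$, let $\epsilon_p=2^{-p}$ and $\delta_p=\delta/p^2$. Use Algorithm 2 to find an $\epsilon_p$-best arm $i$, and then an $\epsilon_p$-best arm $j$ among the arms other than $i$. Estimate $\mu_i-\mu_j$ to within $\epsilon_p$ from $O(\epsilon_p^{-2}\log(1/\delta_p))$ comparisons. Allow each of these three steps failure probability $\delta_p$. Output $i$ if the estimate exceeds $2\epsilon_p$.

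With probability at least $1-\delta$, no step ever fails. An output then satisfies $\mu_i>\mu_j+\epsilon_p\ge\max_{i'\ne i}\mu_{i'}$. An output is produced no later than the first phase with $3\epsilon_p<\Delta$. Summing the geometrically growing phase lengths gives the bound. ■

For $\delta\le1/\log(1/\Delta)$, this has the same order as the lower bound in Theorem 1.

### D. Estimating all utilities

**Theorem 3:** Suppose an algorithm with $k$-arm feedback uses at most $T$ rounds and, on every instance, estimates all $\mu_i$ to within $\epsilon$ with probability at least $3/4$. Then
$$T\ge c\Big(1+\frac{L^3}{k}\Big)\frac1{\epsilon^2}.$$
This order is attainable when $k\ge2$ and $K\le1/\epsilon$.

*Proof:* The first pair of instances in Theorem 1 gives $T\ge c/\epsilon^2$, so assume that $L$ is large. As in lower bounds for noisy computation [10], we make the algorithm solve many independent tests without a single error.

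Split $[0,1]$ into $G=\lfloor\sqrt N\rfloor$ blocks of length $W=1/G$, so that $\ell\ge L/3$. Draw independent fair bits $Z_1,\dots,Z_G$. In each block $a$ with $Z_a=1$, add a bump $f_x$ with an independent uniform centre. Estimates accurate to $\epsilon$ determine $Z$.

We also tell the algorithm which block contains $U^t$. It then observes the cell of $U^t$ in the partition formed by its thresholds and the block endpoints.

Let $\Phi_a(x)$ be the product of $P_x(\text{cell})/P_0(\text{cell})$ over the rounds in which $U^t$ falls in block $a$. Let $\Phi_a$ be its average over the centres of that block. The likelihood of the transcript factorizes over blocks. Given the transcript, the bits are therefore independent, and $Z_a$ has posterior odds $\Phi_a$.

Given $Z_a=0$, each $\Phi_a(x)$ is the final value of a martingale of mean one, so $\mathbb E[\Phi_a\mid Z_a=0]=1$. Let $q_a$ count the thresholds placed in the interior of block $a$ over all rounds. Jensen's inequality and Lemma 1 give
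$$\mathbb E[-\log\Phi_a\mid Z_a=0]\le CG\epsilon^2L^{-2}\,\mathbb E[q_a\mid Z_a=0].$$
Using $|\log\Phi|\le-\log\Phi+2\Phi$ and $\sum_aq_a\le kT$, we get
$$\mathbb E\sum_{a:Z_a=0}|\log\Phi_a|\le GB,\qquad B=1+CkT\epsilon^2/L^2.$$

Except with probability $1/4+e^{-G/8}$, this sum is at most $4GB$ and at least $G/4$ bits are zero. In that case at least $G/8$ blocks have $|\log\Phi_a|\le32B$. For any transcript with this last property, every value of $Z$ has posterior probability at most $(1+e^{-32B})^{-G/8}$. Hence
$$\frac34\le\frac14+e^{-G/8}+(1+e^{-32B})^{-G/8}.$$
For large $G$, this forces $32B>\frac12\log G$. Thus $T\ge cL^3/(k\epsilon^2)$.

For the upper bound, (1) suffices if $k\ge K$. Otherwise, estimate each $p_i=r_i-r_{i-1}$, $i\ge2$, from $O(K\log K)$ comparisons, handling $\lfloor k/2\rfloor$ pairs at a time. This takes $O(K^2L/k)$ rounds. By the Chernoff bounds, with probability at least $11/12$,
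$$p_i\le2\hat p_i+1/K\quad\text{and}\quad\hat p_i\le2p_i+1/K\quad\text{for all }i.$$

Place arm $i$ exactly $\lceil2K\hat p_i\rceil+1$ leaves to the right of arm $i-1$, and give up if this needs more than $8K$ leaves. On the event above it does not, and we obtain a tree of height $\lceil\log_2(8K)\rceil$ and leaf width $1/K\ge\epsilon$.

Cut this tree into $M$ subtrees as in Algorithm 2, each of width $O(1/k)$. Run Estimate$(\epsilon/2,1/(12K))$ in all of them simultaneously, which takes $O(L^3/(k\epsilon^2))$ rounds. Finally, use (1) to estimate one arm from each nonempty subtree to within $\epsilon/2$, with joint failure probability at most $1/12$, in $O(\epsilon^{-2})$ rounds. The total failure probability is at most $1/4$. ■

## IV. Application to pricing

In the query model of [6], buyers have i.i.d. values $v\in[0,1]$ with an unknown law. Each buyer reveals whether $v$ lies in one interval chosen by the seller. The revenue of a price $p$ is $p\,\mathbb P(v\ge p)$.

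**Corollary 2:** For sufficiently small $\epsilon$, the minimax number of interval queries is

- $\Theta(\epsilon^{-2}\log^2(1/\epsilon)\log(1/\delta))$ for finding a price whose revenue is within $\epsilon$ of optimal, with probability $1-\delta$;
- $\Theta(\epsilon^{-2}\log^3(1/\epsilon))$ for learning the distribution function to within Lévy distance $\epsilon$, with probability $3/4$.

*Proof:* For the upper bounds, let $K=\lceil4/\epsilon\rceil$. Put the prices $p_i=(i-1)/K$, $1\le i\le K$, in consecutive leaves of a tree of height $\lceil\log_2K\rceil$. Rounding a price down to this grid loses at most $\epsilon/4$.

For $i<j$, let $\xi=p_i\mathbf 1\{p_i\le v<p_j\}$. With a second buyer $v'$, the variable
$$(p_j-p_i)\mathbf 1\{v'\ge p_j\}-\xi$$
serves as a comparison. It costs two interval queries, its mean is the revenue of $p_j$ minus that of $p_i$, and its variance is at most $p_j-p_i+\mathbb E\xi$. If $p_j$ is the best grid price, then $\mathbb E\xi\le p_j-p_i$.

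Run step 3 of Algorithm 2 on the whole tree, now deleting $j$ when the average of $\xi$ exceeds $2\omega$. The same Chernoff bounds show that, with probability at least $1-\delta/3$, the best grid price survives and the surviving comparisons have variance at most $5\omega$. Lemma 4 gives the first upper bound.

For the second upper bound, apply Theorem 3 with $k=2$ and accuracy $1/K$ to $R_i=\mathbf 1\{v<i/K\}$. That algorithm uses only comparisons and single rewards, and both are interval queries.

For the lower bounds, note that (2) and Lemma 1 allow arbitrary cut points, and that an interval query uses two. To treat pricing, take $I=[0,1]$ and $v=\min\{1,1/(4U)\}$. Under $P_x$, a price $p\in[1/4,1]$ earns $1/4+pf_x(1/(4p))$, and lower prices earn less than $1/4$. Since $x\le3/4$, the optimal revenue is at least $1/4+4\epsilon/3$. Every $\epsilon$-optimal price thus satisfies $|1/(4p)-x|<\rho_0$, and the last part of the proof of Theorem 1 applies.

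To treat the distribution function, take $v=U$ in the proof of Theorem 3. The densities there are at most $3/2$, so Lévy error $\epsilon$ implies uniform error at most $5\epsilon/2$. The same proof, with $\epsilon$ rescaled, gives the bound. ■
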